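# TOO MANY KNOTS IN ADAPTIVE ESTIMATION

Claude

*Autonomous unpublished manuscript*

Faraway's one-step estimator of a center of symmetry uses a maximum likelihood logspline density with $k$ knots and linear tails. We find its limit laws for $k\to\infty$, $k\le n/\log^4n$. The last knot is fixed, the step starts from the sample mean, and the errors have finite variance and a density that is smooth and positive over the range of the knots; one nondegeneracy condition is imposed. Unless an explicit measure of tail misfit vanishes, which it does not at the normal, the error first grows with $k$. It has order $n^{-1/3}$ and a ratio-of-normals limit at $k\asymp n^{1/3}$, and returns to order $n^{-1/2}$ at $k\asymp n^{2/5}$. If also the best $k$ is unique, minimizing the estimated variance over $k\le K$ finds it when $K$ is below an explicit multiple of $n^{2/5}$, and fails when $K$ is above. A corrected variance estimate removes this restriction on $K$. When the misfit vanishes, the asymptotic variance is at most $5/4$ of that of the mean.

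*Key words and phrases.* Adaptation, logspline, boundary layer, double descent, knot selection.

## 1. Introduction

An estimator of location is adaptive, in the sense of Stein (1956), if ignorance of the error density costs nothing asymptotically. The constructions of Stone (1975) and Bickel (1982) take one Newton step with an estimated score, and the practical difficulty is how much to smooth. Faraway (1992) fitted the log-density by maximum likelihood, using a quadratic spline with $k$ knots on each side and linear tails. He chose $k\le K$ to minimize an estimate of the variance. His confidence intervals deteriorated as $K$ grew, while the mean squared error changed little. He had no automatic rule for $K$ and left open whether the selection of $k$ is optimal.

Behind these points lies a question that appears not to have been asked: with the last knot held in place, what does adding knots do to this estimator? One expects improvement until sampling noise takes over. In fact extra knots usually do harm even without noise. The likelihood gives the exponential tail the correct mass and mean, and these generally force the wrong height at the last knot. The spline bridges the gap within a few knot intervals, so the fitted score acquires a spike of height proportional to $k$. At larger $k$, sampling noise inflates the denominator of the Newton step and suppresses the spike. The resulting fall, rise and second fall of the error has the shape called double descent by Belkin, Hsu, Ma and Mandal (2019).

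Earlier theory treats a consistently estimated score. Jin (1992) fitted the score directly by linear splines and proved adaptivity with an empirical choice of knots. Mammen and Park (1997) and Linton and Xiao (2001) studied second-order effects of smoothing. Feng, Kao, Xu and Samworth (2024, Proposition 6) showed that the log-concave likelihood projection can give a poor score. The spike found here is a nonlinear relative of the Gibbs phenomenon for splines [Richards (1991)], although the true density has no jump. Our treatment of the noise follows the idea of Cattaneo, Crump and Jansson (2014) and Cattaneo, Jansson and Newey (2018) of keeping a quadratic term in the first-order limit.

Section 2 gives the limit laws, Section 3 the threshold for $K$, and Section 4 a corrected variance estimate. Proofs are in the Appendix.

## 2. The location estimator with many knots

Let $X_j=\theta+\varepsilon_j$, $j=1,\dots,n$, with i.i.d. errors having density $f$ and distribution $F$. Put $\bar F=1-F$, $\psi=-f'/f$ and $h=M/k$. Let $\mathcal S_k$ consist of the even $C^1$ functions that are quadratic on each cell $[(i-1)h,ih]$, $1\le i\le k$, and linear on $[M,\infty)$. With $T_j=X_j-\bar X$, the procedure is as follows.

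STEP 1. Let $\hat s$ maximize $n^{-1}\sum s(T_j)-\int e^s$ over $\mathcal S_k$, and put $\hat\psi=-\hat s'$. For $k=0$, fit a normal density instead.

STEP 2. Let $S$, $H$ and $A$ be the averages of $\hat\psi(T_j)$, $\hat\psi'(T_j)$ and $\hat\psi(T_j)^2$. The estimate, its estimated variance and the confidence interval are

$$\hat\theta(k)=\bar X+S/H,\qquad \hat v(k)=A/H^2,\qquad \hat\theta(k)\pm z\{\hat v(k)/n\}^{1/2},\tag{2.1}$$

where $z$ is a normal quantile. If the fit does not exist or $H=0$, take $\hat\theta(k)=\bar X$ and set the variance estimates to $\infty$.

STEP 3. Let $\hat k$ minimize $\hat v(k)$ over $0\le k\le K$.

Let $s_k$ and $\psi_k=-s_k'$ be the population fit. For fixed $k$ the asymptotic variance is $v(k)=E\psi_k^2/(E\psi_k')^2$. Define

$$\lambda=\frac{\bar F(M)}{\int_M^\infty\bar F},\qquad J=\log\frac{\lambda\bar F(M)}{f(M)},\qquad b=2\int_0^M\psi^2f+2\lambda f(M)+2Jf'(M).$$

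The misfit $J$ is the logarithm of the ratio of the matched exponential tail to $f$ at $M$. It is positive if the hazard rate strictly increases beyond $M$, as for the normal and logistic laws. It is negative if the hazard rate strictly decreases there.

Let $u$ minimize $\int_0^\infty(e^u-1-u)$ among $C^1$ quadratic splines with integer knots, $u(0)=J$ and $u'(0)=0$ (Lemma 6.2). Put

$$\kappa=\frac1\pi\int_0^\pi\frac{20(1-\cos\omega)(2+\cos\omega)}{16+13\cos\omega+\cos^2\omega}\,d\omega\approx3.53,\qquad \nu=\nu_k=\frac{\kappa k^3}{M^2n},$$

$$\gamma=\frac{2f(M)}M\int_0^\infty u'^2,\qquad \tau^2=\frac{2f(M)}{\kappa M}\int_0^\infty u''^2 .$$

Both $\gamma$ and $\tau$ are positive when $J\ne0$.

CONDITIONS A.

(i) $f$ is symmetric with variance $\sigma^2<\infty$.

(ii) $M$ is fixed, and $f$ is positive and twice continuously differentiable on a neighborhood of $[-M,M]$.

(iii) $b\neq0$.

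(iv) $k,K\le n/\log^4n$.

Condition (iii) is automatic when $J=0$.

THEOREM 2.1. *Assume Conditions A, $J\ne0$ and $k\to\infty$. Then $v(k)\sim\gamma k/b^2$, and the following hold.*

(i) *If $\nu\to0$, then $(n/k)^{1/2}(\hat\theta(k)-\theta)\Rightarrow N(0,\gamma/b^2)$.*

(ii) *If $\nu\to\nu_0\in(0,\infty)$, then, with $Z_1,Z_2$ independent standard normal,*

$$(n/k)^{1/2}(\hat\theta(k)-\theta)\Rightarrow\frac{\gamma^{1/2}Z_1}{b+\nu_0+\tau\nu_0^{1/2}Z_2}.$$

(iii) *If $\nu\to\infty$, then*

$$\frac{n^{1/2}(\hat\theta(k)-\theta)}{(\sigma^2+\gamma k/\nu^2)^{1/2}}\Rightarrow N(0,1).$$

(iv) *The interval (2.1) has its nominal level asymptotically if and only if $k=o(n^{2/5})$. If $k/n^{2/5}\to\infty$, its coverage tends to zero and $\hat\theta(k)=\bar X+o_p(n^{-1/2})$.*

THEOREM 2.2. *Assume Conditions A, $J=0$, $k\to\infty$ and $\nu/(b+\nu)\to p\in[0,1]$. Then $n^{1/2}(\hat\theta(k)-\theta)\Rightarrow N(0,v_p)$ and $\hat v(k)\to(1-p)/b$ in probability, where*

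$$v_p=\sigma^2p^2+\frac{(1-p)(1+2p)}b\le\frac54\sigma^2 .$$

*If $b\sigma^2\ge3/2$, then $v_p\le\sigma^2$. The interval (2.1) has its nominal level asymptotically if and only if $p=0$, and $v_p>v_0=1/b$ for $p>0$.*

If $\log f$ is linear on $[M,\infty)$, then $J=0$ and $b$ is the Fisher information. Even in this most favorable case, efficiency requires $k=o(n^{1/3})$.

*Discussion of results.* When $J\neq0$, the estimator is not $n^{1/2}$-consistent anywhere in the range $1\ll k\ll n^{2/5}$. Its error is largest, of order $n^{-1/3}$, at $k\asymp n^{1/3}$, where the limit law has no mean. The interval remains valid throughout this range. It fails only when the $n^{1/2}$ rate returns.

With $M$ at the 95% point, $J\approx0.15$ and $b\approx1.00$ for the normal, and $J\approx-1.16$ for Faraway's contaminated normal. At the normal the spike is therefore weak, and we would expect Theorem 2.2 to be the better guide at moderate $n$. That theorem permits a rise of at most 12% in the standard deviation while the reported variance falls to zero. This agrees qualitatively with Faraway's Table 1.

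Faraway's efficiency theorem lets $M\to\infty$ and alters the last basis function outside $[-M,M]$, so it concerns a different estimator. His rate conditions do not suffice with linear tails. For normal errors and $k=[n^{1/4}]$, Theorem 2.1(i) applies to every large fixed $M$, since $J>0$ and $b\to1$ as $M\to\infty$. A diagonal argument then gives slowly increasing $M_n\to\infty$ along which $n^{1/2}|\hat\theta(k)-\theta|\to\infty$ in probability.

## 3. Selection of the number of knots

When $J\neq0$, $v(k)\to\infty$, so $v$ has a minimum $v^*\le v(0)=\sigma^2$. By Theorem 2.1, no nonrandom sequence $k\to\infty$ allowed by Conditions A improves on $v^*$. Define

$$K^*=\left(\frac{\gamma M^4}{\kappa^2v^*}\right)^{1/5}n^{2/5}.$$

THEOREM 3.1. *Assume Conditions A, $J\ne0$, $K\to\infty$, and that $v$ has a unique minimizer $k^*$.*

(i) *If $\limsup K/K^*<1$, then $P(\hat k=k^*)\to1$. Hence $n^{1/2}(\hat\theta(\hat k)-\theta)\Rightarrow N(0,v^*)$, and the interval at $\hat k$ is asymptotically valid.*

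(ii) *If $K/K^*\to R\in(1,\infty]$, then $\hat k/K\to1$ in probability and*

$$n^{1/2}(\hat\theta(\hat k)-\theta)\Rightarrow N(0,\sigma^2+v^*R^{-5}).$$

*The coverage of the interval at $\hat k$ tends to*

$$2\Phi\big(z(1+R^5\sigma^2/v^*)^{-1/2}\big)-1.$$

Thus Faraway's rule is optimal below the threshold. As $K$ crosses $K^*$, the variance at least doubles, and the coverage of a nominal 95% interval falls below 84%.

## 4. A corrected estimate of variance

The estimate $\hat v$ ignores the dependence of the fitted score on the starting value. Let $\underline B$ be any basis of $\mathcal S_k$, and put

$$\underline m=n^{-1}\sum\underline B'(T_j),\qquad \hat G=\int\underline B\,\underline B^{T}e^{\hat s},\qquad Q=\underline m^T\hat G^{-1}\underline m .$$

For $k=0$ put $Q=0$. The number $Q$ does not depend on the basis, and $\hat G$ is the Hessian already needed to fit the density by Newton's method. We propose

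$$\check v(k)=\frac{n^{-1}\sum\{QT_j+\hat\psi(T_j)\}^2}{H^2},\qquad \check k=\arg\min_{0\le k\le K}\check v(k).$$

The idea of allowing for the initial estimate in this way is due to Windmeijer (2005), for two-step moment estimators.

THEOREM 4.1. *Assume Conditions A. If $k\to\infty$, or if $k$ is fixed and $v(k)<\infty$, then*

$$n^{1/2}(\hat\theta(k)-\theta)/\check v(k)^{1/2}\Rightarrow N(0,1).$$

THEOREM 4.2. *Assume Conditions A, $J\ne0$, and that $v$ has a unique minimizer $k^*$. For every sequence $K$ with $k^*\le K\le n/\log^4n$,*

$$n^{1/2}(\hat\theta(\check k)-\theta)\Rightarrow N(0,v^*)\quad\text{and}\quad\check v(\check k)\to v^*\ \text{in probability}.$$

So one may take $K=[n/\log^4n]$, and $K$ needs no tuning.

All the proofs start from one identity. Write $S(t),H(t),A(t),Q(t)$ for the statistics computed from $\varepsilon_j-t$, with the density refitted at each $t$. The observed values correspond to $t=\bar\varepsilon$. Differentiating the likelihood equations $\int\underline Be^{\hat s}=n^{-1}\sum\underline B(\varepsilon_j-t)$ shows that the coefficient vector of $\hat s$ has derivative $-\hat G^{-1}\underline m$. Hence $S$ is absolutely continuous, with

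$$S'(t)=Q(t)-H(t)\quad\text{a.e.}\tag{4.1}$$

It follows that

$$H(\bar\varepsilon)(\hat\theta(k)-\theta)=S(0)+\int_0^{\bar\varepsilon}\{Q(t)+H(\bar\varepsilon)-H(t)\}\,dt.\tag{4.2}$$

Given $|\varepsilon_1|,\dots,|\varepsilon_n|$, both $S(0)$ and $\bar\varepsilon$ are linear in independent random signs. It remains to approximate $Q$, $H$ and $A$.

## 5. Conclusion

A logspline tail that is slightly wrong for the density can be badly wrong for the score, and more knots make matters worse. Selection by estimated variance detects this until overfitting conceals it. The corrected criterion detects both effects.

Our results are asymptotic and concern a fixed $M$, whereas Faraway's simulations used sample quantiles. We have not treated that choice, the regression problem, or selection when $J=0$.

## APPENDIX

Let $L=\log n$, $t_n=(L/n)^{1/2}$ and $\eta=k^{1/2}t_n$. Then $k^2\eta^2\asymp\nu L$, and $\eta L\to0$ uniformly under A(iv). Write

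$$P_tg=Eg(\varepsilon-t),\qquad P_{n,t}g=n^{-1}\sum g(\varepsilon_j-t),\qquad\Delta_t=P_{n,t}-P_t,$$

and omit $t$ from $P_t$ and $P_{n,t}$ when it is zero. Constants, including $q\in(0,1)$, depend only on $f$ and $M$. Unless stated otherwise, $k$ exceeds a large constant.

Let $N$ be the cardinal quadratic B-spline on $[0,3]$, and let $N_i(x)=N(x/h-i+2)$, which is centered at $x_i=(i-\frac12)h$. We use the following basis of even functions:

- $B_i(x)=N_i(x)+N_i(-x)$ for $1\le i<k$;
- $B_k=1-\sum_{i<k}B_i$;
- $B_{k+1}=\frac h2(N_{k+1}-N_k)$ on $[0,M]$, and $B_{k+1}=x-M$ for $x>M$.

The first $k-1$ functions, called interior, vanish outside $[-M,M]$. The last two vanish for $|x|\le M-2h$, and $|B'_{k+1}|\le1$. A superscript $\circ$ denotes the interior part of a vector or matrix. Put $D=\operatorname{diag}(h,\dots,h,1,1)$ and $G_w=\int\underline B\,\underline B^Tw$.

Call an even weight $w$ *regular* if, with constants independent of $k$, it is bounded above and below by positive constants on $[0,M]$ and lies between two decreasing exponentials on $[M,\infty)$. The first lemma is a sup-norm linearization of the kind used by Stone (1990).

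LEMMA 6.1. *For regular $w$, the matrix $D^{-1}G_w$ has a bounded inverse on $\ell^2$ and on $\ell^\infty$. Suppose $s_0\in\mathcal S_k$, $e^{s_0}$ is regular and $\|\underline\rho\|_\infty$ is small enough. Then*

$$\int\underline B\,(e^{s_0+\underline a^T\underline B}-e^{s_0})=D\underline\rho$$

*has a unique solution, and $\|\underline a\|_r\le C\|\underline\rho\|_r$ for $r=2,\infty$. Moreover $G_{\bar w}\underline a=D\underline\rho$, where $\bar w=\int_0^1e^{s_0+\xi\underline a^T\underline B}d\xi$.*

PROOF. By stability of B-splines, the band matrix $\Sigma_w=h^{-1}G_w^\circ$ has spectrum in a fixed interval $[c_1,c_2]\subset(0,\infty)$. The series

$$\Sigma_w^{-1}=c_2^{-1}\sum_{m\ge0}(I-\Sigma_w/c_2)^m\tag{6.1}$$

shows that the inverse has entries $O(q^{|i-l|})$; compare Demko, Moss and Smith (1984).

The last two rows of $D^{-1}G_w$ consist of a uniformly positive definite $2\times2$ block and at most four other nonzero entries, each $O(h)$. Deleting those entries leaves a block triangular matrix with bounded inverse in both norms. This proves the first claim for large $k$.

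On a small fixed ball in $\ell^\infty$ the weights $\bar w$ are regular. The continuous map $\underline a\mapsto(D^{-1}G_{\bar w})^{-1}\underline\rho$ sends that ball into itself, so Brouwer's theorem gives a solution with the stated bounds. Uniqueness follows from strict convexity of $\underline a\mapsto\int e^{s_0+\underline a^T\underline B}$. □

LEMMA 6.2. *The function $u$ exists and is unique. It has the form $u=JN_*+\sum_{i\ge0}u_iN(\cdot-i)$, where $N_*=1-\sum_{i\ge0}N(\cdot-i)$ and $u_i=O(q^i)$. It satisfies*

$$\int N(y-i)(e^{u(y)}-1)\,dy=0,\qquad i\ge0.\tag{6.2}$$

PROOF. The splines with the given initial values have this form. Since $e^u-1-u\ge|u|-1$ and all norms on quadratics are equivalent, a bound on the objective bounds $\sup|u|$. It then bounds $\int u^2$, and so the $\ell^2$ norm of $(u_i)$. The objective is therefore coercive, continuous and strictly convex on $\ell^2$. It has a unique minimizer, which satisfies (6.2).

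Write $e^u-1=wu$, with $w$ bounded above and below. Then (6.2) is a positive definite band system for $(u_i)$ whose right side has at most two nonzero entries. Apply (6.1). □

For $0<x<M$ put $y=(M-x)/h$. Define odd functions $\psi_*$ and $\chi_k$ by

$$\psi_*=\psi,\ \ \chi_k=h^{-1}u'(y)\quad\text{on }(0,M);\qquad\psi_*=\lambda,\ \ \chi_k=0\quad\text{on }(M,\infty).$$

Let $r_k=\psi_k-\psi_*-\chi_k$. Derivatives of $\chi_k$ are taken within cells. Put $A_k=\gamma k$ if $J\neq0$, and $A_k=b$ if $J=0$.

LEMMA 6.3. *The weight $e^{s_k}$ is regular, and $e^{s_k}/f=1+O(h+q^y)$ on $[0,M]$. Also $r_k=O(h)$ beyond $M$, and*

$$\sum_{\rm cells}\sup r_k^2=O(1),\qquad\sum_{\rm cells}\sup|\psi_k'-\chi_k'|=O(k^{3/2}).$$

*As $k\to\infty$ and $t\to0$, $P\psi_k^2\sim A_k$ and $P_t\psi_k'\to b$.*

PROOF. Consider the trial solution

$$s^*=\sum_{i<k}\{\log f(x_i)+u_{k-1-i}\}B_i+\{\log f(M)+J\}B_k-\lambda B_{k+1}.$$

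The spline $\sum_i\log f(x_i)N_i$ approximates $\log f$ to $O(h^2)$ and its derivative to $O(h)$, and it has bounded second derivative. Our choice of the last two coefficients changes it by $O(h)$, on the last two cells only. Hence, on $[0,M]$,

$$s^*=\log f+u(y)+e_k,\qquad e_k^{(m)}=O\big(h^{2-m}+h^{1-m}1\{y\le2\}\big),\quad m=0,1,2.$$

Let $\underline\rho=D^{-1}\int\underline B(f-e^{s^*})$. On the support of $B_i$, replace the factor $f$ multiplying $e^u-1$ by $f(x_i)$, and use (6.2). This gives $\rho_i=O(h^2+hq^{k-i})$ for $i<k$.

By the definitions of $\lambda$ and $J$, the functions $e^{s^*}$ and $f$ have the same mass and first moment on $(M,\infty)$. Thus the last two entries of $\underline\rho$ are $O(h)$, and $\|\underline\rho\|_2=O(h)$.

By Lemma 6.1, the coefficients of $s_k-s^*$ have $\ell^2$ norm $O(h)$, and hence $\ell^1$ norm $O(h^{1/2})$. The stated bounds follow, since $B_i'=O(k)$ and $B_i''=O(k^2)$.

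Finally, $P\chi_k^2\sim\gamma k$ if $J\ne0$. If $J=0$, then $\chi_k=0$ and $P\psi_*^2=2\int_0^M\psi^2f+2\lambda^2\bar F(M)=b$. Integration by parts gives

$$P_t\psi_k'=\psi_k(M)\{f(M+t)+f(M-t)\}-\int_{-M}^M\psi_k(x)f'(x+t)\,dx.$$

On $(0,M)$, $\chi_k$ is bounded in $L^1$, concentrates at $M$, and has integral tending to $-J$. The limit is therefore $b$. □

We turn to the sample. By Bernstein's inequality and a union bound over a grid of quantiles, with probability tending to one,

$$|\Delta_01_{\mathcal I}|\le C\{(P(\mathcal I)L/n)^{1/2}+L/n\}$$

for all intervals $\mathcal I$. We may also assume that $|\bar\varepsilon|$ and $|\Delta_0(|x|-M)_+|$ are at most $t_n$. Represent a bounded function $g$ of total variation $O(1)$ as a mixture of indicators of intervals. For $|t|,|t'|\le t_n$ we obtain

$$\Delta_tg=O(t_n),\qquad\text{and}\qquad\Delta_tg=O(h\eta)\ \text{ if $g$ is supported on $O(1)$ cells}.\tag{6.3}$$

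If $g$ vanishes outside $[-M,M]$, we also obtain

$$(\Delta_t-\Delta_{t'})g=O\big((|t-t'|L/n)^{1/2}+L/n\big).\tag{6.4}$$

In particular, each cell has $P_{n,t}$-mass $O(h)$.

From now on, bounds hold with probability tending to one, *simultaneously* for $|t|\le t_n$ and $k\le n/L^4$. A factor $o(1)$ is below any given $\epsilon$ once $k$ exceeds a constant depending on $\epsilon$.

By (6.3), $\|D^{-1}(P_{n,t}-P)\underline B\|_\infty=O(\eta)$. Lemma 6.1 shows that the fit at $t$ exists and equals $s_k+\underline a^T\underline B$, with $\|\underline a\|_\infty=O(\eta)$. Its score is $\hat\psi_t=\psi_k+\delta$, where $\delta=-\underline a^T\underline B'=O(k\eta)$.

LEMMA 6.4. *Each of $P_{n,t}\delta^2$, $P_{n,t}\delta'$ and $Q(t)$ equals $\nu+o(1+\nu)$.*

PROOF. Put $\underline d=\hat G^{-1}\underline m$. By symmetry $P\underline B'=0$, and by integration by parts $P_tB_i'=O(ht_n)$ and $P_tB_i''=O(h)$ for $i<k$. For the last two indices these quantities are $O(t_n)$ and $O(1)$. With (6.3) and Lemma 6.1 this gives

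$$\|\underline m\|_\infty=O(\eta),\quad\|\underline d\|_\infty=O(k\eta),\quad\|\Delta_t\underline B''\|_\infty=O(k\eta),\quad\underline a^TP_t\underline B''=O(\eta).$$

Apart from this last $O(\eta)$, each of the three quantities is a sum of $O(k)$ terms of size $O(k\eta^2)$. The total is $O(\nu L+\eta)$, which settles the case $k\le n^{0.3}$.

Let $k>n^{0.3}$. The terms involving the last two indices total $O(\nu L/k)$ and may be dropped. For interior indices define

$$U_i=(n/h)^{1/2}\Delta_tB_i,\qquad V_i=(nh)^{1/2}\Delta_tB_i',\qquad W_i=(nh^3)^{1/2}\Delta_tB_i'',$$

all of which are $O(L^{1/2})$. Define also $\Sigma_{il}=h^{-1}PB_iB_l$ and $\Gamma_{il}=hPB_i'B_l'$.

On the support of $B_i$, the weights $\bar w$ and $e^{\hat s}$ equal $f\{1+O(\eta+h+q^{k-i})\}$. The interior rows of $G_{\bar w}\underline a=(P_{n,t}-P)\underline B$ and of $\hat G\underline d=\underline m$ therefore give

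$$(nh)^{1/2}\underline a^\circ\approx\Sigma^{-1}U,\qquad(nh)^{1/2}\underline m^\circ\approx V,\qquad(nh^3)^{1/2}\underline d^\circ\approx\Sigma^{-1}V,$$

where each error has Euclidean norm $O\{L^{1/2}(1+\eta k^{1/2})\}=o\{(k/L)^{1/2}\}$. Also $hP_{n,t}B_i'B_l'=\Gamma_{il}+O(\eta)$, and both sides vanish for $|i-l|>2$. After multiplication by $nh^2$, the three quantities are thus, up to $o(k)$,

$$U^T\Sigma^{-1}\Gamma\Sigma^{-1}U,\qquad-U^T\Sigma^{-1}W,\qquad V^T\Sigma^{-1}V.\tag{6.5}$$

*Expectations.* The matrices $EUU^T$, $EVV^T$ and $EWU^T$ equal $\Sigma$, $\Gamma$ and $-\Gamma$, the last by integration by parts. In each case the error is a band matrix with entries $O(h+t_n)$ plus a matrix of rank at most one and bounded norm. So every form in (6.5) has mean $\operatorname{tr}(\Sigma^{-1}\Gamma)+o(k)$.

Near an index $i$ away from the ends, $\Sigma$ and $\Gamma$ are asymptotically $2f(x_i)$ times the Toeplitz matrices with rows

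$$(1,26,66,26,1)/120\qquad\text{and}\qquad(-1,-2,6,-2,-1)/6.$$

Truncating (6.1) shows that $(\Sigma^{-1}\Gamma)_{ii}$ tends to the mean ratio of their symbols, which is $\kappa$. Thus the trace is $\kappa k+o(k)$, and $\kappa k/(nh^2)=\nu$.

*Concentration.* We use the following form of Talagrand's inequality [Talagrand (1996); Klein and Rio (2005)]. Let $Y$ be a sum of i.i.d. centered vectors of Euclidean norm at most $\beta$, with $\|\operatorname{Cov}Y\|\le s^2$. Then, for $x\ge1$,

$$P\Big(\big||Y|-E|Y|\big|>C\{(s^2+\beta E|Y|)^{1/2}x^{1/2}+\beta x\}\Big)\le Ce^{-x}.$$

Take $Y$ to be the image of $(U,V,W)$ under a nonrandom matrix of bounded norm. Then $s=O(1)$, $\beta=O\{(k/n)^{1/2}\}$ and $E|Y|^2=O(k)$. Integrating the inequality gives $\operatorname{Var}|Y|=o(k)$. Taking $x=4L$ gives $|Y|^2=E|Y|^2+o(k)$ outside probability $Cn^{-4}$.

Each form in (6.5) is a difference of two such squared norms. A union bound covers all $k$ and a grid of $t$ with mesh $1/n$. By (6.4), moving between grid points changes each coordinate of $(U,V,W)$ by $O\{(k/n)^{1/2}L\}=O(1/L)$. This changes the forms by $o(k)$. □

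Put

$$c=1+2Mf(M)(e^J-1-J)\ge1,\qquad\Omega=A_k+(2c+1)\nu+\sigma^2\nu^2,\qquad\zeta_k=\Delta_0\chi_k'.$$

Then $(1+\nu)^2=O(\Omega)$. The variable $\zeta_k$ is a function of the $|\varepsilon_j|$, it vanishes if $J=0$, and it is $O\{(\nu L)^{1/2}\}$ by (6.3).

LEMMA 6.5.

$$H(t)=b+\nu+\zeta_k+o(1+\nu),\qquad A(t)=(A_k+\nu)(1+o(1)),$$

$$P_{n,t}(\nu x+\hat\psi_t)^2=\Omega(1+o(1)).$$

*The last statement also holds with $Q(t)$ in place of $\nu$ on the left.*

PROOF. Decompose

$$H(t)=P_t\psi_k'+\Delta_t\chi_k'+\Delta_t(\psi_k'-\chi_k')+P_{n,t}\delta'.$$

Lemmas 6.3 and 6.4 give the first and last terms. The third is $O(kt_n)$, by Lemma 6.3 and (6.3). Since $\chi_k'$ has variation $O(k^2)$, (6.4) gives $\Delta_t\chi_k'-\zeta_k=O\{k^2(L/n)^{3/4}\}$. Both errors are $o(1)$ for $k\le n^{0.35}$ and $o(\nu)$ for larger $k$.

Next let $g$ be $\psi_*$ or $x$. For $i<k$, integration by parts gives $P_t(gB_i')=O(h)$, and (6.3) gives $\Delta_t(gB_i')=O(\eta)$. For the last two indices, $P_{n,t}|gB_i'|=O(1)$. Therefore

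$$P_{n,t}(g\delta)=O(\eta+k\eta^2)=o(1+\nu).$$

Summing over cells, we also have

$$P_{n,t}r_k^2=O(h),\qquad P_{n,t}|\chi_k|=O(1),\qquad P_{n,t}(\chi_k\delta)=O(k\eta)=o(k),$$

and $P_{n,t}\chi_k^2=\gamma k(1+o(1))$. Expand the square of $\psi_*+\chi_k+r_k+\delta$, recalling that $\chi_k=0$ if $J=0$. The remaining cross terms are negligible by the Cauchy–Schwarz inequality, and the formula for $A(t)$ follows.

Integration by parts gives

$$P(x\psi_*)=1+2Mf(M)(e^J-1),\tag{6.6}$$

while $P_{n,t}(x\chi_k)=-2JMf(M)+o(1)$. Thus $P_{n,t}(x\hat\psi_t)=c+o(1+\nu)$. Since $P_{n,t}x^2=\sigma^2+o(1)$, the third formula follows. We may replace $\nu$ by $Q(t)$ because $Q(t)-\nu=o(\Omega^{1/2})$. □

LEMMA 6.6. *If $k\to\infty$, then*

$$n^{1/2}H(\bar\varepsilon)(\hat\theta(k)-\theta)/\Omega^{1/2}=Z_n+o_p(1),$$

*where the conditional law of $Z_n$ given $|\varepsilon_1|,\dots,|\varepsilon_n|$ converges in probability to $N(0,1)$. If $J\ne0$, then $\zeta_k/\nu^{1/2}\Rightarrow N(0,\tau^2)$.*

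PROOF. By (4.2) and Lemmas 6.4 and 6.5, the first statement holds with

$$Z_n=(n\Omega)^{-1/2}\sum_j\{\nu\varepsilon_j+\hat\psi_0(\varepsilon_j)\}.$$

The function $\hat\psi_0$ is odd and is determined by the $|\varepsilon_j|$. Conditionally, $Z_n$ is therefore a weighted sum of independent signs. Its variance tends to one by Lemma 6.5. The largest squared term in the sum is

$$o_p(n\nu^2)+O(1+k^21\{J\ne0\}+\nu L)=o_p(n\Omega),$$

so Lindeberg's theorem applies.

For the second statement, $\chi_k'=O(k^2)$ and $\operatorname{Var}\chi_k'(\varepsilon)\sim2f(M)h^{-3}\int u''^2=n\tau^2\nu$. Lindeberg's condition holds because $k/n\to0$. □

*Fixed $k$.* The densities $e^s$, $s\in\mathcal S_k$, form a regular exponential family. No nonzero member of $\mathcal S_k$ vanishes $F$-almost everywhere, so $P\underline B$ is interior to the mean space. Thus $s_k$ exists, and the fit is consistent uniformly in $|t|\le t_n$.

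Since $P\underline B'=0$, we have $Q(t)\to0$ and $S(0)=P_n\psi_k+o_p(n^{-1/2})$. Also $H(t)\to P\psi_k'$ and $A(t)\to P\psi_k^2>0$. Hence $\hat v(k)$ and $\check v(k)$ tend to $v(k)$ in probability. If $v(k)<\infty$, (4.2) gives $n^{1/2}(\hat\theta(k)-\theta)\Rightarrow N(0,v(k))$. The case $k=0$ is immediate.

PROOF OF THEOREMS 2.1, 2.2 AND 4.1. The formula for $v(k)$ follows from Lemma 6.3. Pass to a subsequence along which $\nu$ converges in $[0,\infty]$. By A(iii) and Lemma 6.6, $(b+\nu+\zeta_k)/(1+\nu)$ has a limit law with no atom at zero. Hence

$$H(\bar\varepsilon)/(b+\nu+\zeta_k)\to1$$

in probability. The denominator is a function of the $|\varepsilon_j|$, so it is asymptotically independent of $Z_n$.

For $J\ne0$ we have $\Omega\sim\gamma k+\sigma^2\nu^2$, and parts (i)–(iii) of Theorem 2.1 follow. For $J=0$ we have $c=1$, and

$$\Omega/(b+\nu)^2=(b+3\nu+\sigma^2\nu^2)/(b+\nu)^2\to v_p .$$

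Lemma 6.5 also gives $H^2\check v=\Omega(1+o(1))$, which proves Theorem 4.1, and $H^2\hat v=(A_k+\nu)(1+o(1))$. The statistic studentized by $\hat v$ therefore behaves as a centered normal variable with variance

$$1+(2c\nu+\sigma^2\nu^2)/(A_k+\nu).$$

This tends to one exactly when $\nu^2/k\to0$ if $J\ne0$, and exactly when $\nu\to0$ if $J=0$. It diverges if $\nu^2/k\to\infty$. In that case (4.1) and the conditional variance of $S(0)$ give $n^{1/2}S(\bar\varepsilon)=O_p\{(A_k+\nu)^{1/2}\}+o_p(\nu)=o_p(\nu)$. Hence $\hat\theta(k)-\bar X=o_p(n^{-1/2})$.

Finally, let $J=0$. Then $P(x\psi_*)=1$ by (6.6), $P\psi_*^2=b$, and $\psi_*$ is not proportional to $x$. The Cauchy–Schwarz inequality gives $b\sigma^2>1$. Hence

$$v_p\le\sigma^2(1+p-p^2)\le\tfrac54\sigma^2,$$

and, for $p>0$,

$$v_p-1/b=(\sigma^2-1/b)p^2+p(1-p)/b>0.$$

The bound under $b\sigma^2\ge3/2$ follows from $1+2p\le\frac32(1+p)$. □

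The selection theorems require control of $\hat\theta(k)$ uniformly in $k$. Put $\Lambda_k=P_n\chi_k$.

LEMMA 6.7. *Let $J\neq0$. Uniformly for $n^{0.35}\le k\le n/L^4$,*

$$n^{1/2}(\hat\theta(k)-\bar X)=(1+o_p(1))\,n^{1/2}\Lambda_k/\nu_k+o_p(1).$$

*For every integer $l\geq1$ and $0<\epsilon\le1$,*

$$E|\Lambda_l|\le C(l/n)^{1/2},\qquad E\max_{l/(1+\epsilon)\le k\le l}|\Lambda_k-\Lambda_l|\le C(\epsilon l/n)^{1/2}.$$

PROOF. In this range, $H(t)$ and $Q(t)$ both equal $\nu(1+o(1))$. So (4.1) gives $S(\bar\varepsilon)=S(0)+\bar\varepsilon\,o(\nu)$.

Also $P_n(\hat\psi_0-\chi_k)^2=O(\nu)$. Hoeffding's inequality for the signs, with a union bound over $k$, gives

$$S(0)-\Lambda_k=O\{(\nu L/n)^{1/2}\}=o(\nu n^{-1/2}).$$

This proves the expansion.

Let $\mu(x)=n^{-1}\sum\operatorname{sgn}(\varepsilon_j)1\{M-x\le|\varepsilon_j|\le M\}$. Then

$$\Lambda_k=-h^{-1}\int_0^\infty u''(y)\,\mu(hy)\,dy .$$

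Given the $|\varepsilon_j|$, $\mu$ is a martingale in $x$. Its variance and Doob's inequality yield

$$E|\mu(x)|\le C(x/n)^{1/2},\qquad E\sup_{x\le x'\le(1+\epsilon)x}|\mu(x')-\mu(x)|\le C(\epsilon x/n)^{1/2}.$$

Integrate these bounds against $|u''(y)|=O(q^y)$, and note that $h^{-1}$ changes by a relative amount at most $\epsilon$ over the range of $k$. □

PROOF OF THEOREMS 3.1 AND 4.2. Lemma 6.5 gives $H=O(1)$ for $k\le n^{0.3}$, and $H=O(n^{0.05})$ for $n^{0.3}\le k\le n^{0.35}$. The numerators of both criteria are at least $\gamma k/2$ for large $k$. There is thus a constant $k_1>k^*$ such that, with probability tending to one, both criteria exceed $\sigma^2+1$ throughout $k_1\le k\le n^{0.35}$. For each $k<k_1$, both tend to $v(k)$.

For $k>n^{0.35}$, use $\gamma k/\nu_k^2=v^*(K^*/k)^5$ to obtain, uniformly,

$$\hat v(k)=(1+o(1))\{v^*(K^*/k)^5+1/\nu_k\},\tag{6.7}$$

$$\check v(k)=(1+o(1))\{\sigma^2+v^*(K^*/k)^5\}.\tag{6.8}$$

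If $\limsup K/K^*<1$, then (6.7) stays above $v^*$ by a fixed margin for $k\le K$. This proves Theorem 3.1(i).

If $K/K^*\to R>1$, then $\hat v(K)\to v^*R^{-5}<v^*$, so $\hat k>n^{0.35}$ with probability tending to one. The expression in braces in (6.7) is at least $(K/k)^3$ times its value at $K$. Therefore $\hat k/K\to1$.

Since $K^{1/2}/\nu_K$ is bounded, Lemma 6.7 with $l=K$ and $\epsilon\downarrow0$ gives $\hat\theta(\hat k)-\hat\theta(K)=o_p(n^{-1/2})$. Theorem 2.1(iii), together with $\hat v(\hat k)\to v^*R^{-5}$, now proves Theorem 3.1(ii).

For Theorem 4.2, suppose first that $k^*\neq0$. Then $v^*<\sigma^2$, and (6.8) gives $P(\check k=k^*)\to1$.

Suppose instead that $k^*=0$, so that $v^*=\sigma^2$. Then (6.8) gives $\check v(\check k)\to\sigma^2$. It also shows that, for each fixed $R>1$, with probability tending to one either $\check k=0$ or $\check k\ge RK^*$. Applying Lemma 6.7 with $\epsilon=1$ on dyadic blocks,

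$$E\sup_{k\ge RK^*}n^{1/2}|\Lambda_k|/\nu_k\le C\sum_{m\ge0}(2^mR)^{-5/2}.$$

The right side tends to zero as $R\to\infty$. Hence $\hat\theta(\check k)=\bar X+o_p(n^{-1/2})$, which completes the proof. □

## REFERENCES

BELKIN, M., HSU, D., MA, S. and MANDAL, S. (2019). Reconciling modern machine-learning practice and the classical bias–variance trade-off. *Proc. Natl. Acad. Sci. USA* **116** 15849–15854.

BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10** 647–671.

CATTANEO, M. D., CRUMP, R. K. and JANSSON, M. (2014). Small bandwidth asymptotics for density-weighted average derivatives. *Econometric Theory* **30** 176–200.

CATTANEO, M. D., JANSSON, M. and NEWEY, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory* **34** 277–301.

DEMKO, S., MOSS, W. F. and SMITH, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* **43** 491–499.

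FARAWAY, J. J. (1992). Smoothing in adaptive estimation. *Ann. Statist.* **20** 414–427.

FENG, O. Y., KAO, Y.-C., XU, M. and SAMWORTH, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

JIN, K. (1992). Empirical smoothing parameter selection in adaptive estimation. *Ann. Statist.* **20** 1844–1874.

KLEIN, T. and RIO, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33** 1060–1077.

LINTON, O. and XIAO, Z. (2001). Second-order approximation for adaptive regression estimators. *Econometric Theory* **17** 984–1024.

MAMMEN, E. and PARK, B. U. (1997). Optimal smoothing in adaptive location estimation. *J. Statist. Plann. Inference* **58** 333–348.

RICHARDS, F. B. (1991). A Gibbs phenomenon for spline functions. *J. Approx. Theory* **66** 334–351.

STEIN, C. (1956). Efficient nonparametric testing and estimation. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 187–195.

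STONE, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

STONE, C. J. (1990). Large-sample inference for log-spline models. *Ann. Statist.* **18** 717–741.

TALAGRAND, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126** 505–563.

WINDMEIJER, F. (2005). A finite sample correction for the variance of linear efficient two-step GMM estimators. *J. Econometrics* **126** 25–51.
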